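# Energies Minimizable by a Graph Cut: Short Proofs of Their Classification and Generic Recognition

Claude

*Autonomous unpublished manuscript*

## Abstract

Charpiat showed that the energies minimizable exactly by a graph cut are the partial minima of a subfamily $\mathcal F_0$. He described $\mathcal F_0$ through a canonical form and recognized its members in linear time almost surely. We give short, self-contained proofs of these results. The main simplification is to treat all the interaction costs of a label as one vector. The vectors of a variable are then an affine image of a cube, and repeated halving recovers its binary code, with no codes to reconcile between interaction matrices.

The resulting algorithm is deterministic and applies whenever no two labels of a variable interact identically. If all variables have the same number of labels and each has a neighbor, it recognizes the energy and builds its graph in linear time, and the condition on labels holds almost surely.

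## Introduction

A minimum cut minimizes a quadratic function of binary variables whose couplings have the right sign [7, 12, 11]. To handle more labels, one codes each label by the states of several nodes. Ishikawa [9] uses a chain of nodes, Schlesinger [13] also searches for a suitable order of the labels, and Iwamasa [10] studies what a prescribed code can express.

Charpiat [3] leaves the code free. His main result has three parts:

- The family $\mathcal F$ of energies represented by cuts is generated by a subfamily $\mathcal F_0$, in which codes are bijective.
- Membership in $\mathcal F_0$ can be read on a canonical form.
- Almost surely, the code is essentially unique and is found in linear time, and the graph is then built in quasilinear time.

We know of no later proof. In [3], the first part is obtained by cases, and the second relies on a computation given elsewhere. The third is the longest. In each interaction matrix one locates an extreme entry, extracts parameters from its row, and regenerates their signed sums to identify the labels, which requires the entries of that row to be distinct. The codes coming from different matrices must then be reconciled with each other and with the potentials, a step that is only sketched.

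We instead decode each variable once, from whole rows. One lemma finds the code, proves it unique up to the symmetries of the cube, and verifies the interaction matrices. What remains is to expand the potentials and choose one sign per node. This argument tolerates repeated entries and removes the logarithmic factors from the graph construction.

Our linear bound covers the setting in which [3] argues and counts operations: a common number of labels, and an interaction for each variable. We make these assumptions explicit, weaken them, and show that some such assumption is necessary in the comparison model.

Several ingredients are borrowed. Tying copies of a node by infinite edges comes from [3]. The canonical form is the classical analysis-of-variance decomposition. The closest ancestor of our decoding lemma is the "$+\beta_k$" algorithm of [3], which works on scalars by doubling. Halving is a folklore way to recover numbers from their subset sums, familiar from programming contests; see [4] for uniqueness in general abelian groups. The choice of signs is Harary's balance test [8], whose use for quadratic minimization is classical [6, 5]. The only results we use without proof are linear-time median selection [2] and the fast Walsh–Hadamard transform, which expands a function on $\{\pm1\}^q$ into monomials in time $O(q2^q)$.

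Section 1 derives $\mathcal F$ from $\mathcal F_0$. Section 2 characterizes $\mathcal F_0$, Section 3 recognizes it, and Section 4 works through an example.

## 1. Cuts and label codes

### 1.1. The two families

An energy is a function $E(x_1,\dots,x_p)$, where $x_i$ ranges over a set $X_i$ of $L_i$ labels. Energies that differ by an additive constant are identified.

Consider a directed graph with a source, a sink and weights in $[0,+\infty]$. A *state* $\sigma$ gives each node $u$ a spin $\sigma_u=\pm1$, equal to $-1$ at the source and $+1$ at the sink. Its cost $C(\sigma)$ is the total weight of the edges going from spin $-1$ to spin $+1$. An undirected edge stands for two opposite edges of the same weight.

**Definition 1: The families $\mathcal F$ and $\mathcal F_0$.** An energy belongs to $\mathcal F$ if there are a graph, sets $S_i$ of non-terminal nodes, and *interpretations* $I_i:\{\pm1\}^{S_i}\to X_i$ such that
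$$E(x)=\min\{\,C(\sigma)\ :\ I_i(\sigma|_{S_i})=x_i\ \text{ for all } i\,\},\qquad \min\emptyset=+\infty. \tag{1}$$
It belongs to $\mathcal F_0$ if, in addition, the *blocks* $S_i$ can be chosen to partition the non-terminal nodes and the $I_i$ to be bijective. The inverses of the $I_i$ then form a *valid code* for $E$, and we regard the spins of $S_i$ as functions of $x_i$.

### 1.2. From one family to the other

**Proposition 1: Generation of $\mathcal F$.** *An energy $E$ lies in $\mathcal F$ if and only if*
$$E(x)=\min_z\ \min_{y_1\in\pi_1^{-1}(x_1),\,\dots,\,y_p\in\pi_p^{-1}(x_p)}E_0(y,z)$$
*for some $E_0\in\mathcal F_0$, some extra variables $z$, and some maps $\pi_i$ from the labels of $y_i$ to $X_i$. The extra variables can be omitted. If $E$ is finite, $E_0$ can be taken finite.*

**Proof:** Given $E_0$, keep its graph, compose the interpretation of $y_i$ with $\pi_i$, and leave the nodes of $z$ unread. This gives (1).

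Conversely, assume (1). Enlarge $S_1$ to all non-terminal nodes, letting $I_1$ ignore the added ones. For each $i>1$, create a private copy of $S_i$, and tie each copied node to its original by an undirected infinite edge. The set $S_1$ and these copies partition the non-terminal nodes of the new graph. With $y_i$ the state of the $i$-th block, the cut cost $E_0(y)$ is therefore in $\mathcal F_0$. It equals $C(y_1)$ if all copies agree with their originals, and $+\infty$ otherwise. Take $\pi_i=I_i$.

If $E$ is finite, replace all infinite weights by a number larger than every minimum in (1). None of these minima changes. $\square$

## 2. The generating family in canonical form

From now on, energies and weights are finite.

### 2.1. Cuts as polynomials

**Lemma 1: Cut costs.** *Up to constants, the cut costs on a given set of non-terminal nodes are exactly the polynomials*
$$\sum_u h_u\sigma_u-\sum_{\{u,v\}}J_{uv}\,\sigma_u\sigma_v,\qquad h_u\in\mathbb R,\quad J_{uv}\ge0. \tag{2}$$

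**Proof:** An edge $u\to v$ of weight $w$ costs $\frac w4(1-\sigma_u)(1+\sigma_v)$. This has the form (2), also when an endpoint is a terminal.

Conversely, join $u$ and $v$ by an undirected edge of weight $2J_{uv}$, which costs $J_{uv}(1-\sigma_u\sigma_v)$. Add an edge of weight $2|h_u|$ from the source to $u$ if $h_u>0$, or from $u$ to the sink if $h_u<0$. It costs $|h_u|+h_u\sigma_u$. $\square$

### 2.2. Centering

A Markov random field (MRF) energy is given by tables:
$$E(x)=\sum_iD_i(x_i)+\sum_{i<j}V_{ij}(x_i,x_j).$$
We call $i$ and $j$ *neighbors*, and write $i\sim j$, if the matrix $V_{ij}$ is supplied. Otherwise that matrix is zero. We write $V_{ji}$ for the transpose of $V_{ij}$.

**Proposition 2: Centered tables.** *Up to a constant, an MRF energy has exactly one writing $(D_i^0,V_{ij}^0)$ in which each vector $D^0_i$, and each row and column of each $V^0_{ij}$, has mean zero. This canonical form can be computed in linear time.*

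**Proof:** Subtract from $V_{ij}$ its row means and add them to $D_i$. Then subtract its column means and add them to $D_j$. Finally, center each $D_i$.

For uniqueness, normalize $E$ to have mean zero. Averaging $E$ over all variables but $x_i$ gives $D_i^0$. Averaging over all but $x_i$ and $x_j$ gives $D_i^0+D_j^0+V_{ij}^0$. $\square$

**Proposition 3: Description of $\mathcal F_0$.** *Every energy in $\mathcal F_0$ is an MRF energy. Bijections $X_i\to\{\pm1\}^{S_i}$ form a valid code for an MRF energy if and only if*
$$D_i^0=\sum_{u\in S_i}h_u\sigma_u-\sum_{\{u,v\}\subset S_i}J_{uv}\sigma_u\sigma_v,\qquad V_{ij}^0=-\sum_{u\in S_i,\ v\in S_j}J_{uv}\sigma_u\sigma_v \tag{3}$$
*for some real $h_u$ and nonnegative $J_{uv}$.*

**Proof:** Grouping the terms of (2) by blocks gives the right-hand sides of (3). Every nonconstant monomial in the spins of a block has mean zero over that block, so these tables are the canonical form. Now apply Lemma 1. $\square$

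The generators $A^k$, $A^{k,k'}$ and $W^{k,l}$ of [3] are the monomials $\sigma_u$ and $-\sigma_u\sigma_v$, so (3) is equation (4) of that paper.

## 3. Recovering the code

We count arithmetic operations and comparisons on reals at unit cost, as well as operations on indices. Reals cannot be rounded to indices. The data size is
$$N=\sum_iL_i+\sum_{i<j,\ i\sim j}L_iL_j .$$
We assume $L_i=2^{q_i}\ge2$. Indeed, a variable with one label can be absorbed into the others, and if some $L_i$ is not a power of two then $E\notin\mathcal F_0$.

**Definition 2: Profiles and twins.** The *profile* of a label $a\in X_i$ is the concatenation of its centered rows,
$$R_i(a)=\big(V^0_{ij}(a,b)\big)_{j\sim i,\ b\in X_j}\in\mathbb R^{m_i},\qquad m_i=\sum_{j\sim i}L_j .$$
Two labels of a variable are *twins* if they have the same profile. The energy is *twin-free* if there are no twins.

Note that $\sum_iL_im_i\le2N$.

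### 3.1. Halving a cube

Let $P\subset\mathbb R^m$ be a set of $L=2^q$ points. A bijection $\sigma:P\to\{\pm1\}^q$ is an *affine code* if there are vectors $c,g_1,\dots,g_q$ with $r=c+\sum_k\sigma_k(r)g_k$ for all $r\in P$. The $g_k$ need not be linearly independent.

**Lemma 2: Decoding.** *An affine code of $P$, if there is one, is unique up to permuting and negating coordinates. In time $O(Lm+L\log L)$ one can find it or report that there is none.*

**Proof:** Sort $P$ in the lexicographic order, which is invariant under translation. If $L=1$, there is nothing to do. Otherwise let $d$ be the second point minus the first. Scan $P$ upward, and put each point $r$ in a list $Q$ unless $r-d$ is already in $Q$. Report failure if $\#Q\ne L/2$. Otherwise $P=Q\sqcup(Q+d)$. Code $Q$ recursively, and give $r\in Q$ and $r+d$ the code of $r$ followed by $-1$ and $+1$ respectively. Any code returned in this way is affine.

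Now let $\sigma$ be any affine code. No $g_k$ is zero, since the points are distinct. After negating and permuting coordinates, we may assume $g_1\ge\dots\ge g_q>0$. The two smallest points are $c-\sum_k g_k$ and this point plus $2g_q$, so $d=2g_q$. Hence $\sigma_q(r)=+1$ exactly when $r-d$ is a point of $P$ with $\sigma_q=-1$. By induction along the scan, $Q=\{\sigma_q=-1\}$. The other coordinates form an affine code of $Q$. By induction on $q$, the algorithm succeeds and returns $\sigma$ up to order and signs. Its output does not depend on $\sigma$, which proves uniqueness.

As $r-d$ increases with $r$, one pointer advancing through $Q$ answers all the queries of a scan. Since $Q$ is already sorted, the scans together cost $O(m(L+L/2+\cdots))=O(Lm)$. Writing the codes costs $O(L\log L)$.

For the initial sort, use multikey quicksort [1]: split into three groups around the median of the current coordinate, and move the middle group on to the next coordinate. At each split, a point either advances by one coordinate or lands in a group at most half as large. It thus takes part in $O(m+\log L)$ splits, each of constant cost per point. $\square$

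### 3.2. Recognition and graph construction

**Proposition 4: Recognition without twins.** *For a twin-free MRF energy $E$, one can decide whether $E\in\mathcal F_0$ and, if so, compute a valid code and its graph, in deterministic time*
$$O\Big(N+\sum_iL_i\log L_i\Big).$$

**Proof:** Compute the canonical form, then proceed in three steps.

*Decode.* Apply Lemma 2 to the profiles of each variable. By (3), every valid code is an affine code of the profiles. So we may reject if a decoding fails. Otherwise we obtain a code $\sigma$, and **every valid code equals $\sigma$ up to renumbering nodes within blocks and negating spins**.

*Expand.* By construction, $V_{ij}^0$ is affine in the spins of $S_i$ and in those of $S_j$ separately. Its expansion therefore has no monomial with two spins of the same block. It has no monomial missing a block either, since its rows and columns are centered. So $V^0_{ij}$ has the form (3), with real $J_{uv}$. Each coupling is read from four entries: fix all other spins, and sum $-\frac14\sigma_u\sigma_vV^0_{ij}$ over the four values of $(\sigma_u,\sigma_v)$.

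Expand each $D_i^0$ by the Walsh–Hadamard transform. Reject if a monomial of degree at least three appears, since renumbering and negating spins preserve the degree. Otherwise (3) holds, except possibly for the signs of the $J_{uv}$.

*Orient.* Replacing $\sigma_u$ by $\varepsilon_u\sigma_u$, with $\varepsilon_u=\pm1$, turns $J_{uv}$ into $\varepsilon_u\varepsilon_vJ_{uv}$. Hence $E\in\mathcal F_0$ if and only if the equations
$$\varepsilon_u\varepsilon_v=\operatorname{sign}J_{uv}\qquad\text{for all } J_{uv}\ne0 \tag{4}$$
have a solution. In each connected component of the graph of nonzero couplings, choose one sign, propagate it, and check the remaining edges. If no check fails, the new code is valid and Lemma 1 gives the graph.

Decoding costs $O(\sum_iL_i(m_i+\log L_i))$, and the transforms cost $O(\sum_iL_i\log L_i)$. Everything else costs $O(N)$, because $q_i^2=O(L_i)$ and $q_iq_j\le L_iL_j$. $\square$

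**Corollary (uniqueness):** *The valid code of a twin-free energy in $\mathcal F_0$ is unique up to renumbering nodes within blocks and negating all spins in some connected components of the graph of nonzero couplings.*

**Proof:** By the decoding step, valid codes are, up to renumbering, those given by solutions of (4). Two solutions differ by one sign per component. $\square$

When that graph is connected, only the global reversal of [3] remains.

### 3.3. The almost sure statement

Fix the label sets and the neighbor relation. A *random energy* is obtained by drawing, from a distribution with a density, either

- the entries of the tables, or
- the coefficients $h_u\in\mathbb R$ and $J_{uv}\ge0$ of (3), within blocks and between neighboring blocks, the labels then being permuted arbitrarily.

**Proposition 5: Linear time, almost surely.** *If each variable has a neighbor, a random energy is almost surely twin-free, so Proposition 4 and its corollary apply. If moreover $m_i\ge\log_2L_i$ for all $i$, in particular if all $L_i$ are equal, recognition and graph construction take time $O(N)$ almost surely.*

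**Proof:** For labels $a\ne a'$ of $x_i$, the equality $R_i(a)=R_i(a')$ is a linear condition on the parameters drawn. We check that it is nontrivial. Pick $j\sim i$.

In the first model, it forces $V_{ij}(a,\cdot)-V_{ij}(a',\cdot)$ to be constant, and $L_j\ge2$. In the second, taking the coefficient of $\sigma_v$ for a node $v\in S_j$ gives
$$\sum_{u\in S_i}J_{uv}\big(\sigma_u(a)-\sigma_u(a')\big)=0,$$
and $a,a'$ differ in some spin.

Twins therefore occur only on a finite union of proper subspaces, which has measure zero. Finally, if $m_i\ge\log_2L_i$ for all $i$, then $\sum_iL_i\log_2L_i\le2N$. $\square$

Sorting the profiles detects twins. Trying all codes in that case gives an algorithm that is correct on every input and has the same almost sure running time.

**Remark: the assumptions cannot simply be dropped.** Take one variable with $L=2^q$ labels, either alone or with a single binary neighbor, so that $N=O(L)$. For a random energy in $\mathcal F_0$, the $L$ values of its potential $D^0$ are almost surely distinct. Consider the $L!$ relabelings of this variable.

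A quadratic function on $\{\pm1\}^q$ is determined by its values at the $s=1+q+\binom q2$ points with at most two positive coordinates. So a given code is valid for at most $L^s$ of the relabelings. An algorithm making at most $T$ comparisons can output at most $3^T$ different codes. Therefore $3^T\ge L!/L^s$, and $T=\Omega(L\log L)$. Discarding a null set does not help, since the relabelings are finite in number. In our model of computation, a valid code cannot be found in linear time here.

## 4. Example: a matrix with repeated entries

Take two variables with labels $1,2,3,4$, zero potentials, and the interaction matrix
$$V=\begin{pmatrix}-1&0&0&1\\0&-1&1&0\\0&1&-1&0\\1&0&0&-1\end{pmatrix},$$
which appears in [3] as an example that is not permuted-submodular. Every row has a repeated entry, so no single row identifies the labels.

The rows are nevertheless distinct, and already sorted. The first gap is $d=(1,-1,1,-1)$, which pairs row 1 with row 2 and row 3 with row 4. Halving once more gives the codes
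$$1\mapsto(-,-),\qquad2\mapsto(-,+),\qquad3\mapsto(+,-),\qquad4\mapsto(+,+).$$
By symmetry, the second variable receives the same code, written $\tau$. We read $V=-\frac12(\sigma_1\tau_1+\sigma_2\tau_2)$, and no sign needs changing. The graph consists of two disjoint undirected edges of weight 1.

## Discussion

The classification of [3] reduces to copying nodes (Proposition 1) and grouping monomials (Propositions 2 and 3). Recognition reduces to the fact that distinct profiles determine the code up to the symmetries of the cube (Lemma 2). Randomness serves only to exclude twins.

When there are twins, and in particular for a variable without neighbors, the interactions no longer determine the code and the potentials must be used to find it. We make no claim of efficiency in that case, nor about recognizing small representations of energies in the full family $\mathcal F$.
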